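# Tight Welfare Guarantees for Search Segmentation in Networked Logit Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many online platforms decide which sellers a buyer sees but leave prices to the sellers. For homogeneous logit buyers and unlimited supply, Zheng and Srikant showed that displaying every product maximizes welfare under Bertrand competition. They left open mixed logit demand, general buyer–seller networks and capacity constraints. We determine the order of the worst-case welfare loss when all three are present. In our static model, the platform observes each buyer's type, each seller posts one price, and buyers who are turned away leave. Let $K=\min\{m,2+\log_2H\}$, where $m$ is the number of types and $H$ measures the range of willingness to pay. Displaying every product can lose a factor $\Omega(K)$ against the first best. We construct a search segmentation mechanism that loses only $O(1+\log K)$ in every Nash equilibrium, for any number of sellers, and we show that this order is optimal. When all types have the same price sensitivity, the optimal worst-case loss is $(1+o(1))\log K$. For revenue, we give a randomized constant-factor approximation that holds in every equilibrium, and we show that approximating the optimal revenue beyond $1-1/e$ is NP-hard.

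## 1 Introduction

A marketplace such as Airbnb or Amazon answers each search with a list of products, and the sellers choose the prices on that list. A ride-hailing platform chooses the prices as well. Following Zheng and Srikant [19], we call these the *discriminatory control model* and the *full control model*. A basic question is how much welfare a platform loses when it controls visibility but not prices.

Zheng and Srikant solved the display problem for one representative buyer with multinomial logit (MNL) demand. Under Bertrand competition, welfare is maximized by displaying all products, and revenue by displaying the products above a quality threshold. They named mixed MNL demand, general bipartite networks and limited capacities as directions for future work.

These features change the problem. A seller now charges one price to several kinds of buyers, so what the platform shows to one kind affects the price paid by all the others. The closed-form equilibrium is no longer available, and mixed equilibria must be considered. A few buyers with high willingness to pay can also lead a seller to price everyone else out of the market.

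In this paper, we treat the three features together. There are $m$ observable buyer types, each with its own product qualities and price sensitivity. The platform commits to its displays before prices are set, and it may show different sets to different buyers of the same type. Demand beyond a seller's capacity is lost. The guarantees depend on $K=\min\{m,2+\log_2H\}$, where the range $H$ is defined in Section 2. In the normalization of [19], $H$ is one plus the highest quality.

We show that *search segmentation reduces the worst-case welfare loss from $\Omega(K)$ to $\Theta(\log K)$.* In terms of the range alone, the loss falls from $\Omega(\log H)$ to $\Theta(\log\log H)$.

The source of the improvement is visible with one seller. Group its buyers into $K$ scales of willingness to pay, and group the scales into about $\log K$ classes of comparable total value. Show the seller a single class, with all but the lowest scale thinned by a constant factor. The seller then prefers a low price, and the higher scales in the class keep most of their surplus.

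The main difficulty is to do this for all sellers at once. Hiding one seller changes the demand curves of its rivals. Showing each buyer one seller removes this interaction, but it discards the value of variety, which can be almost all of the welfare under logit demand. We therefore use two kinds of display sets. In the first kind, rivals affect a seller's demand by at most a constant factor, whatever they charge. In the second, no seller is dominant, and competition itself caps prices. The value of scarce capacity is recovered separately by displaying everything.

The closest work is by Etesami [10], who gave an $O(\log m)$ revenue approximation for partitioning a capacitated logit network into pools, and by Li [14], who characterized optimal exclusion of buyers in monopoly and symmetric duopoly. Section 6 gives a fuller comparison.

Our contributions in this model are as follows.

- We construct a mechanism whose every Nash equilibrium, pure or mixed, achieves an $\Omega(1/(1+\log K))$ fraction of first-best welfare (Theorem 1).
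- We show that no mechanism has a better order in the worst case, and that displaying all products can lose a factor $\Omega(K)$ (Theorem 2).
- We give a randomized construction whose worst equilibrium earns, in expectation, a constant fraction of the revenue of the best equilibrium of any mechanism (Theorem 3). The optimal revenue is NP-hard to approximate beyond $1-1/e$ (Theorem 4).
- For a common price sensitivity, we show that the optimal worst-case welfare loss is $(1+o(1))\log K$ (Theorem 5).

The absolute constants in Theorems 1 and 3 are large, and we have not optimized them.

## 2 Preliminaries

There are $n$ sellers and $m$ buyer types. Seller $i$ offers one product at zero cost and has capacity $c_i>0$. Type $j$ is a continuum of unit-demand buyers with mass $\lambda_j>0$ and price sensitivity $1/\sigma_j>0$. A seller with $c_i\ge\sum_j\lambda_j$ is *uncapacitated*.

Product $i$ has quality $\theta_{ij}\in[-\infty,\infty)$ for type $j$. The pairs with $\theta_{ij}>-\infty$ are the *edges* of the network, and every type has at least one edge. A buyer of type $j$ obtains utility $\sigma_j(\theta_{ij}+\xi_i)-p_i$ from product $i$ and $\sigma_j\xi_0$ from the outside option. The private shocks $\xi_i$ are independent standard Gumbel variables.

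Logarithms are natural unless a base is shown. With $\theta^+=\max\{\theta,0\}$, define for each edge
$$
a_{ij}=e^{\theta_{ij}},\qquad u_{ij}=\min\{1,a_{ij}\},\qquad \tau_{ij}=\sigma_j(1+\theta_{ij}^+).
$$
On non-edges, $a_{ij}=u_{ij}=0$. Up to constant factors, $u_{ij}$ is the probability that the buyer wants the product and $\tau_{ij}$ is what she will then pay. Let
$$
H=\frac{\max_{ij}\tau_{ij}}{\min_j\sigma_j},\qquad K=\min\{m,\;2+\log_2H\}.
$$
The *scale* of a number $v>0$ is $\lfloor\log_2v\rfloor$. The numbers $\sigma_j$ have at most $K$ distinct scales, and so do the numbers $\tau_{ij}$ of any one seller.

A *search segmentation mechanism* $X$ gives each type $j$ a distribution $X_j$ over sets of its neighbors. A fraction $X_j(S)$ of the type sees $S$, which may be empty. By the MNL formula [16], such a buyer selects $i\in S$ with probability
$$
q_{ij}(S,p)=\frac{a_{ij}e^{-p_i/\sigma_j}}{1+\sum_{k\in S}a_{kj}e^{-p_k/\sigma_j}}.
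$$
We put $q_{ij}(S,p)=0$ for $i\notin S$. Demands and revenues are
$$
d_{ij}(p)=\mathbb E_{S\sim X_j}[q_{ij}(S,p)],\qquad D_i(p)=\sum_j\lambda_jd_{ij}(p),\qquad r_i(p)=p_i\min\{c_i,D_i(p)\}.
$$
If $D_i(p)>c_i$, the seller serves a random subset of its customers, and the rest take the outside option.

The revenue of the market is $re(p)=\sum_ir_i(p)$. The social welfare $sw(p)$ is the revenue plus the buyers' total gain over the outside option. Thus $sw\ge re$ always. If nobody is turned away, then $sw=re+cs$, where
$$
cs(p)=\sum_j\lambda_j\sigma_j\,\mathbb E_{S\sim X_j}\log\Big(1+\sum_{i\in S}a_{ij}e^{-p_i/\sigma_j}\Big).
$$

Our benchmark is the *first-best welfare* $W^*$, the largest welfare of any allocation that respects capacities. For $\pi\ge0$, let $b_j=1+\sum_ia_{ij}e^{-\pi_i/\sigma_j}$. Then
$$
W^*=\min_{\pi\ge0}\Big\{\sum_i\pi_ic_i+\sum_j\lambda_j\sigma_j\log b_j\Big\}.\tag{1}
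$$
To see this, charge $\pi_i$ for each unit of product $i$ in any allocation. The payments are at most the first sum, and the buyers' gain is at most the second. Conversely, the objective is convex and coercive, so it has a minimizer. Fix one from now on, and put
$$
z_{ij}=a_{ij}e^{-\pi_i/\sigma_j}/b_j\;\le\;\min\{1,a_{ij}/b_j\}.\tag{2}
$$
The first-order conditions give $\sum_j\lambda_jz_{ij}\le c_i$, with equality if $\pi_i>0$. A platform with full control therefore attains (1) by displaying all products at the prices $\pi$.

## 3 Bertrand Competition Game

After the platform announces $X$, the sellers simultaneously choose prices $p_i\ge0$ and receive $r_i(p)$. Sellers who are never displayed are ignored. An *equilibrium* is a Nash equilibrium in pure or mixed strategies.

**Lemma 1.** *Every mechanism has an equilibrium. In every equilibrium the supports are compact, and each price in a seller's support is a best response.*

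*Proof.* At price $1$, a displayed seller earns a positive amount even if all rivals charge zero. Its revenue at price $p_i$ is at most $p_i\sum_j\lambda_ja_{ij}e^{-p_i/\sigma_j}$, which tends to zero. Hence all sufficiently high prices are strictly dominated. The remaining game has compact strategy sets and continuous payoffs, so it has a mixed equilibrium [11]. The last claim follows from continuity. ∎

Let $\underline{sw}(X)$ and $\underline{re}(X)$ be the infima of expected welfare and revenue over the equilibria of $X$. Let $R^*$ be the supremum of expected revenue over all mechanisms and all their equilibria.

We call a randomized construction of $X$ *efficient* if it solves a constant number of convex or linear programs of polynomial size, and otherwise uses polynomially many arithmetic operations, exponentials, logarithms and random draws. The sellers see the resulting mechanism before they act.

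The next two lemmas control equilibria without computing them. The first says that sell-out prices act as a floor.

**Lemma 2.** *Suppose that under $X$, a vector $P\ge0$ satisfies $D_i(P)\ge c_i$ whenever $P_i>0$. Then $\underline{re}(X)\ge\sum_iP_ic_i$.*

The idea is that the seller who prices furthest below $P$ would be oversubscribed. The proof is in Appendix B.

A *flow* is a matrix $f$ with $0\le f_{ij}\le u_{ij}$ and $\sum_if_{ij}\le1$ for every $j$. It is *feasible* if also $\sum_j\lambda_jf_{ij}\le c_i$ for every $i$. The first-best shares $z$ form a feasible flow. The second lemma realizes any flow with bounds that do not depend on the rivals' prices.

**Lemma 3.** *For every flow $f$, one can efficiently construct a mechanism $X(f)$ that shows $i$ to $j$ only if $f_{ij}>0$, and that satisfies the following for all $p\ge0$.*

*(a) On every edge, $d_{ij}(p)\le f_{ij}$ and $p_id_{ij}(p)\le f_{ij}\tau_{ij}\min\{p_i/\tau_{ij},\,\tau_{ij}/p_i\}$.*

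*(b) If $p_i\le\tau_{ij}$, then $d_{ij}(p)\ge f_{ij}/18$.*

*(c) $cs(p)\ge\frac18\sum_{ij:\,p_i\le\tau_{ij}/2}\lambda_j\tau_{ij}f_{ij}$.*

*In particular, nobody is turned away if $f$ is feasible.*

The mechanism displays attractive products alone and bundles the others into sets of bounded total attraction. The proof is in Appendix C.

## 4 Segmenting Mechanisms

### 4.1 Social Welfare Maximization

The following theorem is our main result.

**Theorem 1.** *Every market of Section 2 has a search segmentation mechanism $X$ with*
$$
\underline{sw}(X)\ \ge\ \frac{W^*}{2^{26}\,(2+\log_2K)}.
$$
*An efficient randomized construction attains this bound in expectation.*

The first sum in (1) is handled by Lemma 2. To split the second sum, fix $\delta\in(0,1/4]$. Let $\kappa\le K$ be the number of scales among the $\sigma_j$, and put $\Lambda=16\kappa/\delta$. Call an edge *diffuse* if
$$
b_j\ge\Lambda\max\{\Lambda,a_{ij}\}.
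$$
Call type $j$ *broad* if the shares $z_{ij}$ on its diffuse edges sum to at least $\delta$. Broad types value variety, and we can serve them with a loss that does not depend on $K$.

**Lemma 4.** *An efficient randomized construction achieves*
$$
\mathbb E[\underline{sw}(X)]\ge\frac{\delta}{1024}\sum_{j\ \mathrm{broad}}\lambda_j\sigma_j\log b_j .
$$

The construction assigns each seller to one scale of price sensitivity. A broad type retains enough sellers to preserve both variety and competition. The proof is in Appendix D.

The welfare of the other types can be charged to edges that are not diffuse, as we show in Appendix E.

**Lemma 5.** *If type $j$ is not broad, then*
$$
(1-2\delta)\log b_j\le\sum_{i:\ ij\ \mathrm{not\ diffuse}}z_{ij}(1+\log b_j).
$$
*Every edge that is not diffuse satisfies*
$$
\log b_j\le\theta_{ij}^++2\log\Lambda\qquad\text{and}\qquad z_{ij}(1+\log b_j)\le(1+\theta_{ij}^+)u_{ij}.
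$$

The last lemma carries out, for all sellers at once, the thinning described in the introduction.

**Lemma 6.** *Let $x$ be a feasible flow. Suppose that for each seller, the numbers $\tau_{ij}$ with $x_{ij}>0$ have at most $K'$ scales, where $K'\ge1$. Put $\ell=2+\log_2K'$. An efficient randomized construction achieves*
$$
\mathbb E[\underline{sw}(X)]\ge2^{-22}\sum_{ij}\lambda_j\tau_{ij}\min\{x_{ij},\,u_{ij}/\ell\}.
$$

Edges with small flow do not lose the factor $\ell$. Each seller keeps only one class of buyers, but it receives proportionally more of that class. This prevents the loss from thinning and the loss from reduced variety from multiplying. The proof is in Appendix F.

*Proof of Theorem 1.* Take $\delta=1/4$ and $\ell=2+\log_2K$. Then $\Lambda\le64K$, so $1+2\log\Lambda\le5\ell$. Define
$$
V_1=\sum_i\pi_ic_i,\qquad V_2=2^{-12}\sum_{j\ \mathrm{broad}}\lambda_j\sigma_j\log b_j,\qquad V_3=2^{-22}\sum_{ij}\lambda_j\tau_{ij}\min\{z_{ij},u_{ij}/\ell\}.
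$$
Displaying all products guarantees welfare $V_1$, by Lemma 2 with $P=\pi$. Lemmas 4 and 6 guarantee $V_2$ and $V_3$ in expectation. By Lemma 5, each edge that is not diffuse satisfies
$$
\sigma_jz_{ij}(1+\log b_j)\le\tau_{ij}\min\{5\ell z_{ij},u_{ij}\}\le5\ell\,\tau_{ij}\min\{z_{ij},u_{ij}/\ell\}.
$$
Together with (1) and the first part of Lemma 5, this gives
$$
W^*\le V_1+2^{12}V_2+10\cdot2^{22}\ell\,V_3\le2^{26}\ell\max\{V_1,V_2,V_3\}.
$$
Run the construction with the largest guarantee. Some realization is at least as good as the expectation. ∎

The order of Theorem 1 cannot be improved, even if the platform may choose the equilibrium.

**Theorem 2.** *For all large $m$, there are two markets with one uncapacitated seller, $m$ types, all $\sigma_j=1$ and $K=m$, with the following properties.*

*(a) In the first, $\log\log H=(1+o(1))\log m$. Every equilibrium of every mechanism has welfare at most $(1+o(1))W^*/\log m$.*

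*(b) In the second, $\log H=\Theta(m)$. If the product is displayed to everyone, every equilibrium has welfare $O(W^*/m)$.*

In the first market, total value grows with willingness to pay just fast enough to offset the gain from any lower price. The second is the familiar equal-revenue example. The proof is in Appendix G.

### 4.2 Revenue Maximization

An equilibrium can earn revenue in two ways. A seller may charge roughly what its buyers would pay for its product alone. It may also charge much more because its capacity is scarce. We bound each source by a linear program and then round that program to a mechanism.

In both programs, seller $i$ has a finite set $\mathcal P_i$ of candidate prices. The variable $\mu_{iP}\ge0$ is the probability of using price $P$, and $h_{ijP}$ is the associated flow. Given caps $w_{ijP}$, the common constraints are
$$
\sum_P\mu_{iP}\le1,\qquad0\le h_{ijP}\le\mu_{iP}w_{ijP},\qquad\sum_{i,P}h_{ijP}\le1.\tag{3}
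$$

In the first program, $\mathcal P_i$ consists of the numbers $\tau_{ij}$, and $w_{ijP}=u_{ij}\mathbf 1\{P\le\tau_{ij}\}$:
$$
\mathrm{LP}_1=\max\Big\{\sum_{i,j,P}P\lambda_jh_{ijP}\ :\ (3),\ \ \sum_j\lambda_jh_{ijP}\le\mu_{iP}c_i\ \ \forall i,P\Big\}.
$$

In the second program, $w_{ijP}=\min\{1,a_{ij}e^{-P/\sigma_j}\}$ and $\Gamma=612$. The set $\mathcal P_i$ consists of the integer powers of two $P\ge\min_j\sigma_j$ with $\sum_j\lambda_jw_{ijP}\ge\Gamma c_i$:
$$
\mathrm{LP}_2=\max\Big\{\sum_{i,P}P\mu_{iP}c_i\ :\ (3),\ \ \sum_j\lambda_jh_{ijP}\ge\Gamma\mu_{iP}c_i\ \ \forall i,P\Big\}.
$$
Each such $P$ is at most $(\max_j\sigma_j)\big(\max_j\theta_{ij}+\log(\sum_j\lambda_j/c_i)\big)$. Both programs therefore have polynomial size.

**Lemma 7.** $R^*\le32\,\mathrm{LP}_1+32\,\Gamma\,\mathrm{LP}_2$.

The only equilibrium condition needed is that no seller gains by halving its price. The proof is in Appendix H.

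**Lemma 8.** *Efficient randomized constructions achieve $\mathbb E[\underline{re}(X)]\ge\mathrm{LP}_1/327$ and $\mathbb E[\underline{re}(X)]\ge\frac78\mathrm{LP}_2$, respectively.*

The proof is in Appendix I. Since $32\cdot327+32\cdot612\cdot\frac87<2^{16}$, choosing the construction with the larger guarantee gives the following result.

**Theorem 3.** *In every market of Section 2, an efficient randomized construction achieves $\mathbb E[\underline{re}(X)]\ge2^{-16}R^*$.*

With one representative buyer and a single display set, the revenue problem can be solved exactly [19]. On a network, a constant loss is unavoidable unless P = NP, as we show in Appendix J.

**Theorem 4.** *For every $\varepsilon>0$, it is NP-hard to approximate the number $R^*$ within a factor $1-1/e+\varepsilon$. This holds for uncapacitated sellers and all $\sigma_j=1$, with qualities given in binary.*

## 5 A Sharp Bound for Common Price Sensitivity

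When all types share one price sensitivity, we can identify the leading constant in the welfare loss. Qualities, capacities and the network remain arbitrary. We start with a single seller.

**Lemma 9.** *For every $\delta\in(0,1/20]$ there is $\theta_0\ge1$ with the following property. Consider one uncapacitated seller and at most $m$ types, with $\sigma_j=1$ and qualities $\theta_j\in[\theta_0,H]$. If $K\ge\min\{m,1+\log H\}$, then*
$$
\sup_X\underline{sw}(X)\ge\frac{1-11\delta}{4+\log K}\sum_j\lambda_j\theta_j .
$$

The proof caps the seller's revenue at a level $r$ and studies how the value that can be retained grows with $r$. It is given in Appendix K.

**Theorem 5.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that every market with $\sigma_1=\dots=\sigma_m$ satisfies*
$$
W^*\le\big((1+\varepsilon)\log K+C_\varepsilon\big)\sup_X\underline{sw}(X).
$$
*With Theorem 2(a), the worst-case loss of the best mechanism in these markets is $(1+o(1))\log K$ as $K\to\infty$.*

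*Proof.* Rescale money so that $\sigma_j=1$, and write $\mathcal W=\sup_X\underline{sw}(X)$. Fix $\delta\le1/20$. Now $\kappa=1$, so $\Lambda=16/\delta$. Take $\theta_0$ from Lemma 9, and enlarge it so that $1+2\log\Lambda\le\delta\theta_0$.

By Lemmas 2 and 4, the first sum in (1) and the broad types contribute at most $(1+1024/\delta)\mathcal W$. By Lemma 5, it remains to bound $\sum\lambda_jz_{ij}(1+\log b_j)$ over the edges that are not diffuse.

On such edges with $\theta_{ij}<\theta_0$, we have $1+\log b_j\le2\theta_0$ and $1\le\tau_{ij}\le1+\theta_0$. Apply Lemma 6 to the restriction of $z$ to these edges. Its parameter $\ell$ depends only on $\delta$, and $\min\{z_{ij},u_{ij}/\ell\}\ge z_{ij}/\ell$. These edges therefore contribute $O_\delta(\mathcal W)$.

On such edges with $\theta_{ij}\ge\theta_0$, we have $1+\log b_j\le(1+\delta)\theta_{ij}$. Reserve a mass $\lambda_jz_{ij}$ of type $j$ for seller $i$ alone. Since $z$ is a feasible flow, this creates separate monopolies in which capacity never binds. By Lemma 9, these edges contribute at most $\frac{1+\delta}{1-11\delta}(4+\log K)\mathcal W$. Hence
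$$
W^*\le\Big(\frac{1+\delta}{(1-2\delta)(1-11\delta)}\log K+O_\delta(1)\Big)\mathcal W,
$$
and a small enough $\delta$ proves the theorem. ∎

## 6 Related Work

The model and the question come from Zheng and Srikant [19]. Etesami [10] took up their open directions. He gave a constant-competitive online algorithm for homogeneous buyers and introduced a capacitated Bertrand game on bipartite networks. He proved that this game has a pure equilibrium under a market consistency assumption, and gave an $O(\log m)$ approximation for revenue when the market is partitioned into pools. Our mechanisms need not be partitions, so the two optimization problems differ. For our larger class, Theorem 3 gives a constant factor without a consistency assumption and with heterogeneous price sensitivities. We do not know of an earlier welfare guarantee for this setting.

Visibility control has also been studied under other forms of price formation. Banerjee et al. [3] gave approximation algorithms for welfare and throughput when supply and demand are described by public distributions. Pang et al. [17] compared the worst-case efficiency of open and discriminatory access in networked Cournot markets. Theorems 1 and 2 make the corresponding comparison for price competition. Personalized MNL assortments at prices that are fixed or chosen by the platform are studied in [8, 18].

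In economics, it is understood that restricting matches can lower prices [2, 6, 9]. Li [14] characterized consumer-optimal exclusion for a monopolist, and optimal matching for a symmetric duopoly with log-concave valuations. His demand-preserving policies cap the seller's revenue at a chosen level. The linear program in Lemma 9 uses the same cap, and the equal-revenue demand it produces is also central to [4]. What Lemma 9 adds is a worst-case comparison with the first best, obtained by integrating over the level. The logarithmic loss of an unrestricted monopolist in Theorem 2(b) is classical; see [13].

Our proofs use systematic sampling [15] and an elementary form of contention resolution [5]. Rounding a linear program over candidate prices goes back at least to Aggarwal et al. [1].

## 7 Conclusion and Future Work

We have studied search segmentation with observable mixed logit types, general networks and capacities with lost sales. The best mechanism loses a factor $\Theta(\log K)$ of first-best welfare in the worst case, while displaying everything can lose $\Omega(K)$. The guarantee holds in every equilibrium and does not depend on the number of sellers. Revenue can be approximated within a constant factor.

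Theorem 1 compares with the first best, and it remains open whether the welfare of the best mechanism can itself be approximated within a constant. Other open questions are the best approximation factor for revenue, and whether the bounds survive when buyers who are turned away try another seller.

## A Two Sampling Tools

For a set $S$ of products with attractions $a_i$, write $a(S)=\sum_{i\in S}a_i$.

**Lemma A.1.** *Let $a_1,\dots,a_N>0$ and $t_1,\dots,t_N\in[0,1]$. There is a random set $S$, taking at most $N+1$ values, such that $\Pr(i\in S)=t_i$ and always $|a(S)-\sum_it_ia_i|\le\max_ia_i$.*

*Proof.* Sort so that $a_1\ge\dots\ge a_N$. Put $a_{N+1}=0$ and $T_i=t_1+\dots+t_i$. Draw $U$ uniformly from $[0,1)$, and include $i$ if $[T_{i-1},T_i)$ meets $U+\mathbb Z$. This happens with probability $t_i$, and $S$ changes only when $U$ crosses the fractional part of some $T_i$. The count $N_i=|S\cap\{1,\dots,i\}|$ satisfies $|N_i-T_i|\le1$. Summation by parts gives
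$$
\Big|a(S)-\sum_it_ia_i\Big|=\Big|\sum_i(a_i-a_{i+1})(N_i-T_i)\Big|\le a_1.\qquad∎
$$

**Lemma A.2.** *Suppose that the sellers independently draw plans, and that the plan of seller $i$ specifies a vector $(g_{ij})_j\in[0,1]^m$. Suppose that $\sum_i\mathbb E[g_{ij}]\le1$ for every $j$. Call type $j$ admitted if $\sum_ig_{ij}\le17$. Conditional on the plan of one seller:*

*(a) each type is admitted with probability at least $15/16$;*

*(b) for any nonnegative weights on the types determined by that plan, the admitted types carry at least half the weight with probability at least $7/8$.*

*Proof.* If $j$ is not admitted, the other sellers contribute more than $16$ to its sum. By independence and Markov's inequality, this has conditional probability at most $1/16$. The expected weight lost is thus at most $1/16$ of the total, and Markov's inequality gives (b). ∎

Whenever the probabilities of a seller's plans sum to less than one, it draws the zero vector with the remaining probability.

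## B Proof for Lemma 2

Fix an equilibrium, and let $l_i$ be the lowest price in seller $i$'s support. Suppose that $\Delta=\max_i(P_i-l_i)$ is positive and is attained by seller $i$. Then $P_i>0$.

Lowering all prices by $\Delta$ strictly raises every positive share; here the share formula is also used at negative prices. Hence $D_i(P-\Delta\mathbf 1)>c_i$. Every rival $k$ charges at least $P_k-\Delta$, and $D_i$ is nondecreasing in the rivals' prices. Seller $i$ therefore sells out surely at $l_i=P_i-\Delta$, and also at a slightly higher price. This contradicts the optimality of $l_i$.

Thus all sellers charge at least $P$. Each seller $i$ can then earn $P_ic_i$ by charging $P_i$. ∎

## C Proof for Lemma 3

Fix a type $j$ and drop its index. Call product $i$ *heavy* if $a_i>1$, and *light* if $0<a_i\le1$. Split the type into two halves.

- In the first half, show each heavy product alone with probability $f_i$, and otherwise show nothing.
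- In the second half, show a set of light products drawn by Lemma A.1 with $t_i=f_i/a_i$. Every such set has $a(S)\le\sum_if_i+1\le2$.

In both cases, product $i$ is shown to a fraction $f_i/(2u_i)$ of the type.

(a) When displayed, product $i$ has share at most $u_i\min\{1,e^{\theta_i^+-p_i/\sigma}\}$. Hence $d_i\le f_i$. With $s=p_i/\tau_i$, this proves the revenue bound for $s\le1$. For $s\ge1$,
$$
\theta_i^+-p_i/\sigma=\theta_i^+-s(1+\theta_i^+)\le-s,
$$
so $p_id_i\le f_i\tau_ise^{-s}\le f_i\tau_i/s$.

(b) If $p_i\le\tau_i$, then $a_ie^{-p_i/\sigma}\ge u_i/e$. A displayed heavy product has share at least $1/(1+e)$, and a displayed light product has share at least $u_i/(3e)$. Both are at least $u_i/9$, so $d_i\ge f_i/18$.

(c) Suppose $p_i\le\tau_i/2$. For a heavy product, the inequality $\log(1+e^v)\ge\log2+v/2$ gives
$$
\sigma\log(1+a_ie^{-p_i/\sigma})\ge\sigma\Big(\log2+\frac{\theta_i-1}{4}\Big)\ge\frac{\tau_i}4 .
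$$
For a light set, use $\log(1+v)\ge v/2$ on $[0,2]$. Each member with $p_i\le\tau_i/2=\sigma/2$ then contributes at least $\sigma a_ie^{-1/2}/2\ge\tau_iu_i/4$. Multiplying by the display probability $f_i/(2u_i)$ and summing proves (c). ∎

## D Proof for Lemma 4

Throughout this proof, we use only the diffuse edges of broad types.

**Assigning sellers to scales.** For each of the $\kappa$ scales $k$, let $F_{ik}$ be the sum of $\lambda_jz_{ij}$ over the types whose $\sigma_j$ has scale $k$. Independently assign seller $i$ to scale $k$ with probability
$$
\mu_{ik}=\tfrac12\max\{1/\kappa,\;F_{ik}/c_i\}.
$$
These probabilities sum to at most one, because $\sum_kF_{ik}\le c_i$. Put $g_{ij}=z_{ij}/(2\mu_{ik})$ if $i$ is assigned to the scale $k$ of $\sigma_j$, and $g_{ij}=0$ otherwise. By (2),
$$
g_{ij}\le\kappa z_{ij}\le\frac{\kappa a_{ij}}{b_j}\le\frac{\delta}{16},\qquad\sum_j\lambda_jg_{ij}\le c_i.\tag{4}
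$$

For a broad type, $G_j=\sum_ig_{ij}$ has mean at least $\delta/2$ and variance at most $\frac\delta{16}\mathbb E[G_j]$. By Chebyshev's inequality,
$$
\Pr(G_j<\delta/4)\le\frac{4\operatorname{Var}(G_j)}{\mathbb E[G_j]^2}\le\frac12 .
$$
Call $j$ *served* if $G_j\ge\delta/4$. All other types see nothing.

**The displays.** For a served type, apply Lemma A.1 with $t_i=g_{ij}b_j/(\kappa a_{ij})$, which is at most one by (4). We have $\sum_it_ia_{ij}=b_jG_j/\kappa\ge4b_j/\Lambda$, and each $a_{ij}\le b_j/\Lambda$. Every sampled set therefore satisfies
$$
a(S)\ge3b_j/\Lambda\ge3a_{ij}\qquad\text{for all }i\in S.\tag{5}
$$
Show the sampled set with probability $\alpha=\delta/128$, and otherwise show nothing. Then
$$
\alpha\,\mathbb E\Big[\mathbf 1\{i\in S\}\frac{a_{ij}}{a(S)}\Big]\le\frac{\alpha t_ia_{ij}\Lambda}{3b_j}=\frac{g_{ij}}{24}.\tag{6}
$$

**Equilibrium prices.** Different scales form separate markets. Fix an equilibrium and a scale $k$. Let $P$ be the highest price in the support of any displayed seller of that scale, and let $i$ be such a seller.

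When $i$ charges $P$, its rivals charge no more, so its share in any set is at most $a_{ij}/a(S)\le1/3$. By (4) and (6), its demand is at most $c_i/24$. Since the supports are compact, its capacity remains slack for all own prices near $P$. The derivative of its expected revenue at $P$ is therefore
$$
\sum_j\lambda_j\,\mathbb E\Big[q_{ij}\Big(1-\frac{P(1-q_{ij})}{\sigma_j}\Big)\Big].
$$
Since $\sigma_j<2^{k+1}$, this is negative if $P\ge3\cdot2^k$, which would contradict the optimality of $P$. Every price seen by a served type $j$ is thus at most $3\sigma_j$.

**Welfare.** At these prices, $q_{ij}\le e^3a_{ij}/a(S)$. By (4) and (6), $D_i\le e^3c_i/24<c_i$, so nobody is turned away. By (5), the average surplus of a served type is at least
$$
\alpha\sigma_j\log\frac{3b_j}{e^3\Lambda}\ \ge\ \alpha\sigma_j\Big(\frac12\log b_j-2\Big)\ \ge\ \frac\alpha4\sigma_j\log b_j,
$$
where we used $b_j\ge\Lambda^2\ge4096>e^8$. Each broad type is served with probability at least $1/2$, and $\alpha/8=\delta/1024$. ∎

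## E Proof for Lemma 5

Since $\sum_iz_{ij}=1-1/b_j$, we have
$$
\log b_j=\sum_iz_{ij}\log b_j+\frac{\log b_j}{b_j}.
$$
If $j$ has no diffuse edge, the first claim follows from $(\log b_j)/b_j\le1-1/b_j=\sum_iz_{ij}$. Otherwise $b_j\ge\Lambda^2\ge1/\delta$, so the last term is at most $\delta\log b_j$. The diffuse edges contribute at most another $\delta\log b_j$, because $j$ is not broad. The first claim follows in this case too.

On an edge that is not diffuse,
$$
\log b_j<\log\Lambda+\max\{\log\Lambda,\theta_{ij}\}\le\theta_{ij}^++2\log\Lambda .
$$

For the last inequality, first suppose $a_{ij}\ge b_j$. Then $u_{ij}=1$ and $z_{ij}(1+\log b_j)\le1+\theta_{ij}$. Otherwise $b_j\ge\max\{1,a_{ij}\}$. Since $(1+\log v)/v$ decreases on $[1,\infty)$, (2) gives
$$
z_{ij}(1+\log b_j)\le a_{ij}\frac{1+\log b_j}{b_j}\le a_{ij}\frac{1+\theta_{ij}^+}{\max\{1,a_{ij}\}}=(1+\theta_{ij}^+)u_{ij}.\qquad∎
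$$

## F Proof for Lemma 6

Put $y_{ij}=\min\{x_{ij},u_{ij}/\ell\}$ and $\eta=2^{-11}$.

**Classes and plans.** Fix a seller $i$ with some $y_{ij}>0$; the other sellers are not displayed. Let $\rho_k$ be the sum of $\lambda_j\tau_{ij}y_{ij}$ over the types for which $\tau_{ij}$ has scale $k$, and let $\rho=\max_k\rho_k$. Discard the scales with $\rho_k\le\rho/(2K')$. This loses at most half of $\sum_k\rho_k$.

Put a remaining scale in class $\nu\in\{0,1,\dots\}$ if $2^{-\nu-1}\rho<\rho_k\le2^{-\nu}\rho$. A nonempty class has $2^\nu<2K'$, so there are at most $\ell$ nonempty classes. Let $F_\nu$ be the sum of $\lambda_jy_{ij}$ over the types in class $\nu$.

Independently of the other sellers, seller $i$ draws the nonempty class $\nu$ with probability
$$
\mu_\nu=\tfrac12\max\{1/\ell,\;F_\nu/c_i\}.
$$
These probabilities sum to at most one. Its plan is $g_{ij}=y_{ij}/(2\mu_\nu)$ on the types in the drawn class, and zero elsewhere. Then
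$$
g_{ij}\le\ell y_{ij}\le u_{ij},\qquad\sum_j\lambda_jg_{ij}\le c_i,\qquad\sum_i\mathbb E[g_{ij}]\le\tfrac12 ,
$$
so Lemma A.2 applies.

**The mechanism.** For each scale $k$ in the drawn class, let $G_k$ be the sum of the weights $\lambda_j\tau_{ij}g_{ij}$ at that scale. Let $k_0$ be the lowest scale in the class, and put $G=G_{k_0}$ and $T=\sum_kG_k$. By the definition of a class, $G_k\le2G$ for every $k$.

Keep the seller if the admitted types carry at least half of $G$ and at least half of $T$. By Lemma A.2(b), this has probability at least $3/4$, conditional on its plan. For a kept seller and an admitted type, set
$$
f_{ij}=\begin{cases}g_{ij}/17&\text{if }\tau_{ij}\text{ has scale }k_0,\\ \eta\,g_{ij}/17&\text{otherwise.}\end{cases}
$$
Set all other entries to zero. This is a feasible flow, and we use the mechanism $X(f)$.

**Equilibrium prices.** Fix a kept seller, and put $B=G/17$. The sum of $\lambda_j\tau_{ij}f_{ij}$ lies in $[B/2,B]$ at scale $k_0$, and it is at most $2\eta B$ at each other scale. By Lemma 3(b), the price $2^{k_0}$ earns at least
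$$
\frac12\cdot\frac1{18}\cdot\frac B2=\frac B{72},
$$
whatever the rivals charge.

Now consider a price $p_i\ge2^{k_0+8}$, and apply Lemma 3(a). Scale $k_0$ yields revenue at most $B/128$. The factor $\min\{p_i/\tau_{ij},\tau_{ij}/p_i\}$ is at most $1$ at the scale of $p_i$, and at most $2^{1-s}$ at a scale $s\ge1$ steps away. These bounds sum to $5$. The total revenue is therefore at most
$$
\frac B{128}+10\eta B=\frac{26B}{2048}<\frac B{72}.
$$
Such prices are strictly dominated, so $p_i<2^{k_0+8}$ in every equilibrium.

**Welfare.** We now have $p_i\le\tau_{ij}/2$ at all scales $k\ge k_0+9$. The scales $k_0,\dots,k_0+8$ carry weight at most $17G$. The admitted types at the higher scales thus carry at least $T/2-17G$. The seller's expected revenue, plus its terms in Lemma 3(c), is at least
$$
\frac G{17\cdot72}+\frac{\eta}{8\cdot17}\Big(\frac T2-17G\Big)\ \ge\ \frac{\eta T}{272},
$$
because $\eta/8\le1/1224$. Finally,
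$$
\mathbb E[T\,\mathbf 1\{\text{kept}\}]\ \ge\ \frac34\sum_\nu\mu_\nu\sum_{k\in\nu}\frac{\rho_k}{2\mu_\nu}\ \ge\ \frac3{16}\sum_j\lambda_j\tau_{ij}y_{ij}.
$$
Summing over sellers and using $3\eta/(16\cdot272)\ge2^{-22}$ completes the proof. ∎

## G Proof for Theorem 2

Consider a buyer who is offered one product of quality $\theta\ge1$, with $\sigma=1$. We use three estimates.

- Her first-best welfare $\log(1+e^\theta)$ lies in $[\theta,\theta+1]$. It bounds both welfare and revenue at any price.
- If $p\ge2\theta$, her welfare is at most $(1+p)e^{\theta-p}\le3\theta e^{-\theta}$.
- The price $\theta-\sqrt\theta$ yields revenue at least
$$
(\theta-\sqrt\theta)(1-e^{-\sqrt\theta})\ge\theta(1-2/\sqrt\theta).\tag{7}
$$

(a) Let $L=m^2$, $\theta_k=L^k$, $w_k=1/(m-k+1)$ and $\lambda_k=w_k/\theta_k$. Then $H=1+m^{2m}$ and $W^*\ge\sum_kw_k\ge\log m$.

Suppose that the mechanism shows the product to a fraction $x_l$ of each type $l$, and let $p$ be an optimal price. The types with $2\theta_l<p$ contribute welfare, and hence revenue, at most $3me^{-m^2}$. If these are all the types, we are done.

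Otherwise, let $k$ be the smallest index with $p\le2\theta_k$. Since $w_k\ge1/m$, the seller's revenue is at most
$$
3me^{-m^2}+w_k(1+1/L)+\sum_{l>k}2L^{k-l}=(1+O(1/m))\,w_k .
$$
By (7), the seller could earn $(1-2/m)x_lw_l$ for any $l$. Hence $x_lw_l\le(1+O(1/m))w_k$ for every $l$. Welfare is therefore at most
$$
3me^{-m^2}+(1+1/L)\sum_{l\ge k}x_lw_l\le(1+O(1/m))(m-k+1)w_k=1+O(1/m).
$$

(b) Let $\theta_k=4^k$, with $\lambda_k=4^{-k}$ for $k<m$ and $\lambda_m=64\cdot4^{-m}$. Then $H=1+4^m$ and $W^*\ge m$.

The price $\theta_m$ earns at least $32$. A price $p\le\theta_{m-1}$ earns at most $16$ from type $m$. It earns at most $8/3$ from the other types with $\theta_k\ge p/2$, and less than $1$ from the rest. Every optimal price therefore exceeds $\theta_{m-1}$.

The types $k\le m-2$ then contribute welfare at most $\sum_k3e^{-4^k}<1$. The last two types contribute at most $65\cdot5/4$. ∎

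## H Proof for Lemma 7

Fix a mechanism and an equilibrium. At a realized price vector, call an edge *near* if $p_i\le16\tau_{ij}$, and *far* otherwise. Write $D_i=D_i^{\rm near}+D_i^{\rm far}$ accordingly. On a far edge,
$$
e^{-p_i/(2\sigma_j)}\le e^{-8}\qquad\text{and}\qquad a_{ij}e^{-p_i/(2\sigma_j)}\le1.\tag{8}
$$

Halving $p_i$ multiplies the numerator of a far share by at least $e^8$ and at most doubles its denominator. It thus multiplies the share by at least $4$. On the event $D_i^{\rm far}<c_i/4$, the halved price earns at least $2p_iD_i^{\rm far}$. Always halving one's price is not a profitable deviation, so
$$
\mathbb E\big[p_iD_i^{\rm far}\mathbf 1\{D_i^{\rm far}<c_i/4\}\big]\le\tfrac12\mathbb E[r_i].
$$
We also have
$$
r_i\le p_i\min\{c_i,D_i^{\rm near}\}+p_ic_i\mathbf 1\{D_i^{\rm far}\ge c_i/4\}+p_iD_i^{\rm far}\mathbf 1\{D_i^{\rm far}<c_i/4\}.
$$
Hence $\mathbb E[re]\le2A_1+2A_2$, where
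$$
A_1=\sum_i\mathbb E\big[p_i\min\{c_i,D_i^{\rm near}\}\big],\qquad A_2=\sum_i\mathbb E\big[p_ic_i\mathbf 1\{D_i^{\rm far}\ge c_i/4\}\big].
$$

**The first program.** Let $E_{iP}$ be the event that $P$ is the smallest element of $\mathcal P_i$ with $P\ge p_i/16$. If there is no such element, the seller has no near edge. On $E_{iP}$, every near edge has $P\le\tau_{ij}$. Put
$$
\mu_{iP}=\Pr(E_{iP}),\qquad h_{ijP}=\mathbb E\big[\mathbf 1\{E_{iP},\ ij\text{ near}\}\,d_{ij}\min\{1,c_i/D_i^{\rm near}\}\big].
$$
This solution is feasible, because $d_{ij}\le u_{ij}$ and $\sum_id_{ij}\le1$. Its value is at least $A_1/16$.

**The second program.** For a power of two $P$, let $E_{iP}$ be the event that $2P\le p_i<4P$ and $D_i^{\rm far}\ge c_i/4$. Put
$$
\mu_{iP}=\frac{\Pr(E_{iP})}{4\Gamma},\qquad h_{ijP}=\mathbb E\big[\mathbf 1\{E_{iP},\ ij\text{ far}\}\,d_{ij}\big].
$$
On this event, (8) shows that every far edge satisfies
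$$
d_{ij}\le a_{ij}e^{-p_i/\sigma_j}\le e^{-8}w_{ijP}\le\frac{w_{ijP}}{4\Gamma}.
$$
Thus (3) holds. Moreover, $\sum_j\lambda_jh_{ijP}\ge\Pr(E_{iP})c_i/4=\Gamma\mu_{iP}c_i$.

If $\mu_{iP}>0$, these inequalities give $\sum_j\lambda_jw_{ijP}\ge\Gamma c_i$, and the existence of a far edge gives $P\ge\min_j\sigma_j$. Hence $P\in\mathcal P_i$. The solution is feasible, and its value is at least $A_2/(16\Gamma)$. ∎

## I Proof for Lemma 8

Take an optimal solution of either program. Each seller independently draws $P_i=P$ with probability $\mu_{iP}$ and uses the plan $g_{ij}=h_{ijP}/\mu_{iP}$. By (3), Lemma A.2 applies.

For the first program, put $f_{ij}=g_{ij}/17$ on admitted types and zero elsewhere. This is a feasible flow. By Lemma 3(b), seller $i$ earns at least $P_i\sum_j\lambda_jf_{ij}/18$ under $X(f)$ by charging $P_i$, whatever its rivals do. By Lemma A.2(a),
$$
\mathbb E[\underline{re}(X(f))]\ge\frac{15}{16}\cdot\frac{\mathrm{LP}_1}{17\cdot18}\ge\frac{\mathrm{LP}_1}{327}.
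$$

For the second program, a seller that draws a price has $\sum_j\lambda_jg_{ij}\ge\Gamma c_i$. Keep it if the admitted types carry at least half of this sum. This has conditional probability at least $7/8$. Set $P_i=0$ for all sellers that are not kept. Put $f_{ij}=g_{ij}/17$ for kept sellers and admitted types, and zero elsewhere.

The matrix $f$ is a flow in the auxiliary market with qualities $\theta_{ij}-P_i/\sigma_j$. Construct $X(f)$ in that market and use it in the original one. Zero prices in the auxiliary market give the same demands as the prices $P$ in the original market. By Lemma 3(b), every kept seller has
$$
D_i(P)\ge\frac{\Gamma c_i}{2\cdot17\cdot18}=c_i .
$$
Lemma 2 now guarantees revenue $\sum_iP_ic_i$, whose expectation is at least $\frac78\mathrm{LP}_2$. ∎

## J Proof for Theorem 4

We use the following result of Khot et al. [12]; see also [7]. Items $1,\dots,n$ are to be allocated among players $1,\dots,N$. Player $k$ has a ground set $U_k$ with positive weights $w_j$, and explicitly given subsets $T_{ik}\subseteq U_k$. She values a bundle $B$ at the weight of $\bigcup_{i\in B}T_{ik}$. For every $\varepsilon>0$, it is NP-hard to approximate the maximum total value $V^*$ within a factor $1-1/e+\varepsilon$.

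We may assume that the ground sets are disjoint and that each element lies in some $T_{ik}$. With $m$ elements in total, we then have $\sum_jw_j\le mV^*$.

Let $L$ be a large integer. Create an uncapacitated seller for each item. For each $j\in U_k$, create a type with $\sigma_j=1$ and mass $w_jL^{-k}$. Put $\theta_{ij}=L^k$ if $j\in T_{ik}$, and $\theta_{ij}=-\infty$ otherwise.

Given an optimal allocation, show each covered element one seller that covers it in that allocation. Each seller then faces buyers of a single quality. By (7), $R^*\ge(1-2/\sqrt L)V^*$.

Conversely, fix any mechanism and any price vector. Allocate item $i$ to player $k$ if $2L^{k-1}<p_i\le2L^k$. Consider an element $j\in U_k$.

- If $j$ is covered, its revenue per buyer is at most its first-best welfare, which is at most $L^k+\log(n+1)$.
- If $j$ is not covered, each neighbor charges at most $2L^{k-1}$ or more than $2L^k$. Its revenue per buyer is then at most $2L^{k-1}+2nL^ke^{-L^k}$.

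Summing over elements gives
$$
R^*\le V^*+O(n/L)\sum_jw_j\le(1+O(nm/L))V^*.
$$
For $L$ a sufficiently large polynomial in $n$, $m$ and $1/\varepsilon$, the ratio $R^*/V^*$ is within $\varepsilon/10$ of one. All numbers have polynomial length, so the hardness transfers. ∎

## K Proof for Lemma 9

Choose $\theta_0\ge1$ so that $e^{-\delta\theta_0}\le\delta$ and $pe^{-\delta p/(1+\delta)}\le\delta$ for all $p\ge\theta_0$. A buyer with quality $\theta\ge\theta_0$ who faces a price $p\le(1-\delta)\theta$ buys with probability at least $1-\delta$. She then generates welfare at least $(\theta-p)+(1-\delta)p\ge(1-\delta)\theta$.

**Capping revenue.** For masses $0\le x_j\le\lambda_j$, let $Q_x(v)=\sum_{j:\theta_j\ge v}x_j$. For $r>0$, define
$$
\Phi(r)=\max\Big\{\sum_j\theta_jx_j\ :\ 0\le x\le\lambda,\ \ \theta_jQ_x(\theta_j)\le r\ \ \forall j\Big\}.
$$
This function is concave. The constraints imply $vQ_x(v)\le r$ for all $v>0$, and in particular $\sum_jx_j\le r$.

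Each term $\theta_jx_j$ is at most $r$. Also, $\sum_j\theta_jx_j=\int_0^HQ_x(v)\,dv\le r(1+\log H)$. Hence $\Phi(r)\le Kr$. At $R=\max_j\theta_jQ_\lambda(\theta_j)$, we have $\Phi(R)=\sum_j\lambda_j\theta_j$.

Fix $r<R$ and an optimal $x$. Some revenue constraint is tight. Otherwise optimality would force $x=\lambda$, which is infeasible. Let $v$ be the smallest quality with $vQ_x(v)=r$, and put $G=\sum_{j:\theta_j\ge v}\theta_jx_j$.

For $r'$ slightly below $r$, multiplying the masses with $\theta_j\ge v$ by $r'/r$ gives a solution that is feasible for $r'$. Thus $\Phi(r')\ge\Phi(r)-(r-r')G/r$, and the left derivative satisfies
$$
\Phi'_-(r)\le G/r.\tag{9}
$$

**Inducing a low price.** Show the product to a mass $x_j$ of each type with $\theta_j<2v$, and to a mass $(1-10\delta)x_j$ of each other type. Since $Q_x(2v)\le r/(2v)$, the displayed mass with quality at least $v$ is at least $(1-5\delta)r/v$. The price $(1-\delta)v$ therefore earns at least
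$$
(1-\delta)^2(1-5\delta)r\ge(1-7\delta)r .
$$

Now take $p\ge2(1+\delta)v$. The types with $\theta_j\ge p/(1+\delta)$ yield at most $(1+\delta)(1-10\delta)r\le(1-9\delta)r$. Every other buyer yields at most $pe^{\theta_j-p}\le\delta$, and their total mass is at most $r$. The revenue is thus at most $(1-8\delta)r$.

Every optimal price is consequently below $2(1+\delta)v\le3(1-\delta)v$. So each displayed buyer with $\theta_j\ge3v$ generates welfare at least $(1-\delta)\theta_j$. The types with $v\le\theta_j<3v$ account for at most $3vQ_x(v)=3r$ of $G$. Every equilibrium therefore has welfare at least $(1-11\delta)(G-3r)$.

**Integration.** Let $W'=\sup_X\underline{sw}(X)/(1-11\delta)$. We have shown that $G\le W'+3r$, so (9) gives $\Phi'_-(r)\le W'/r+3$ for all $r<R$. Displaying the product to everyone guarantees revenue $(1-\delta)^2R$, so $R\le W'$. Therefore
$$
\sum_j\lambda_j\theta_j=\Phi(R/K)+\int_{R/K}^R\Phi'_-(r)\,dr\le R+W'\log K+3R\le(4+\log K)W'.\qquad∎
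$$
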